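# A Gumbel law for gapped local alignment with fixed penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance levels reported by sequence search programs assume that the best gapped local alignment score of two random sequences follows a Gumbel law. This is a theorem when gaps are forbidden, and a long-standing conjecture when they carry a fixed cost. We prove it for every integer scoring matrix that satisfies the hypothesis of the ungapped theorem, and every sufficiently large fixed gap opening penalty. Our criterion is explicit and covers the classical nucleotide BLAST parameters. The proof relaxes the maximum over alignments to a softmax, and recovers the hard maximum exactly from rollouts of the associated Gibbs policy.

## 1 Introduction and setting

To decide whether two biological sequences are related, one computes their best local alignment score (Smith and Waterman, 1981) and compares it with the score of two independent random sequences. What is known about the latter depends on the alignments allowed:

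- For *ungapped* alignments, the limit law is of Gumbel type (Karlin and Altschul, 1990; Dembo, Karlin and Zeitouni, 1994).
- For *gapped* alignments, the same law is conjectured, with different constants (Waterman and Vingron, 1994; Altschul and Gish, 1996). It is supported by simulation and is built into gapped BLAST.

The obstacle is that a gapped score is the value of a dynamic program, and not a sum of independent terms. The sharp approximations that we know of either limit the number of gaps or let their cost diverge with the score. With fixed penalties, the number of gaps grows with the alignment and the exponent itself changes.

We start from the duality that Richemond and Maginnis (2017) use in reinforcement learning: a softmax is the value of an entropy-regularized problem, whose optimizer is a Gibbs policy. For alignments, this policy has independent steps. The hard maximum is described by the event that a rollout cannot be improved, and we show that this event has a convergent expansion. We make two contributions:

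1. Under the entropy condition of the ungapped theorem, we prove the Gumbel law for every gap extension penalty and every sufficiently large fixed opening penalty (Proposition 6).
2. We give an explicit sufficient criterion (Proposition 5). We verify it for uniform DNA with match $+1$, mismatch $-3$ and cost $5+2j$ for a gap of length $j$ (Proposition 7).

We do not reach all the penalties for which the law is expected; see Section 5.

Our notation is as follows. The sequences $(X_i)_{i\in\mathbb Z}$ and $(Y_j)_{j\in\mathbb Z}$ are independent and i.i.d., with laws $\mu,\nu$ of full support on finite alphabets. The scores $s(x,y)$ are integers with greatest common divisor $1$. Writing $s$ also for $s(X_0,Y_0)$, we assume $\mathbb Es<0<\max s$ and put $b=\max|s|$. Let $\varphi(\theta)=\mathbb Ee^{\theta s}$, and let $\theta^*$ be the positive root of $\varphi=1$. Gaps cost $g(0)=0$ and $g(j)=\Delta+\delta j$ for $j\ge1$, with integers $\Delta\ge0$ and $\delta\ge1$.

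An *alignment* is a set $A=\{u_0,\dots,u_k\}\subset\mathbb Z^2$ whose points $u_r=(i_r,j_r)$ increase strictly in both coordinates. Its score is

$$S(A)=\sum_{r=0}^k s(X_{i_r},Y_{j_r})-\sum_{r=1}^k\big[g(i_r-i_{r-1}-1)+g(j_r-j_{r-1}-1)\big].$$

Let $M_{m,n}$ be the largest score of an alignment in $[1,m]\times[1,n]$. We say that **the Gumbel law holds** if there are constants $\lambda,K>0$ such that

$$\sup_{t\in\mathbb Z}\Big|\,\mathbb P(M_{m,n}<t)-\exp\big(-Kmn\,e^{-\lambda t}\big)\Big|\longrightarrow0 \tag{1}$$

as $m,n\to\infty$ with $\log m/\log n\to1$.

Finally, let $Q=e^{\theta^*s}\,\mu\otimes\nu$, with marginals $Q_X,Q_Y$. The hypothesis of Dembo, Karlin and Zeitouni is

$$D_{\rm KL}[Q\|\mu\otimes\nu]>2\max\big(D_{\rm KL}[Q_X\|\mu],\,D_{\rm KL}[Q_Y\|\nu]\big). \tag{2}$$

## 2 The Gibbs variational principle for alignment scores

### 2.1 Soft value and Gibbs policy

A *step* $\omega$ is a pair of nonempty strings, one over each alphabet. Their last letters are matched and the others are skipped. A step has two *slots*, which record the number of letters skipped in each string. Let $S(\omega)$ be the score of the match minus the two gap costs, and let $w(\omega)$ be the product of the probabilities of all its letters. For $\theta>0$, set

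$$w_\theta=e^{\theta S}w,\qquad Z(\theta)=\sum_\omega w_\theta(\omega)=\varphi(\theta)\Big(\sum_{j\ge0}e^{-\theta g(j)}\Big)^2,\qquad \pi_\theta=\frac{w_\theta}{Z(\theta)}.$$

For a law $\pi$ on steps for which the terms are finite, the Donsker–Varadhan identity reads

$$\theta\,\mathbb E_\pi S-D_{\rm KL}[\pi\|w]=\log Z(\theta)-D_{\rm KL}[\pi\|\pi_\theta].$$

So $\log Z$ is the soft value of one step, and $\pi_\theta$ is its Gibbs policy.

An alignment with $u_0=(0,0)$ and $k+1$ points cuts the sequences into a past $\omega_0=(X_i,Y_i)_{i\le0}$, steps $\omega_1,\dots,\omega_k$, and a future $\omega_{k+1}$ made of the letters after $u_k$. Give the past the measure $e^{\theta s(X_0,Y_0)}\mathbb P$ and the future its own law. We write $w_\theta$ for any product of these measures, and call it *mass*. Summing over all such alignments gives

$$\sum_A\mathbb E\big[e^{\theta S(A)}F(\omega_0,\dots,\omega_{k+1})\big]=\int F\,dw_\theta=\varphi(\theta)Z(\theta)^k\,\mathbb E_\theta F. \tag{3}$$

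Under $\mathbb E_\theta$ the $\omega_r$ are independent and the steps are drawn from $\pi_\theta$. We will take $F$ to be the indicator that $A$ cannot be improved.

We now set up our criterion. Let $T_\theta:L^2(\nu)\to L^2(\mu)$ be the integral operator with kernel $e^{\theta s/2}$. Choose $\theta_0\in(0,\theta^*)$ and $\sigma\in(0,1)$, write $\Theta=[\theta_0,\theta^*]$, and define

$$\gamma(j)=e^{-\theta_0g(j)/2}\sigma^{-j/2},\qquad G=\sum_{j\ge1}\gamma(j),\qquad \bar Z=(1+G^2)^2,$$

$$\rho=\sigma(1+G)^2\bar Z,\qquad h=\frac G\sigma\sqrt{4(1+\rho)^2+1},\qquad v=\frac{h\rho^2}{(1-\rho)^2},$$

$$\eta=b\left[\frac{v^2(3-2v)}{(1-v)^2}+\frac{h^2\rho^2}{(1-\rho^2)^2}+\bar Z-1\right]+\frac{2G\rho}{\theta_0(1-\rho)^2}.$$

Note that $\varphi\le1$ and $Z\le\bar Z$ on $\Theta$, and that $h,v,\eta\to0$ as $G\to0$. For the rest of this section we assume:

**(H1)** $Z(\theta_0)<1$, $\rho<1$, $v<1$, and $\|T_\theta\|<\sigma$ on $\Theta$.

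**(H2)** For some $\kappa>\eta$, we have $|\varphi(\theta+i\xi)-\varphi(\theta)|\ge\kappa|e^{i\xi}-1|$ for all $\theta\in\Theta$ and $\xi\in\mathbb R$.

### 2.2 Improving a rollout

Two competing alignments read the same letters, so their scores are dependent. The next bound handles this dependence.

**Proposition 1. Disjoint alignments.** *If $A$ and $B$ are disjoint, and each is an alignment or is empty, then*

$$\mathbb E\prod_{(i,j)\in A\cup B}e^{\theta s(X_i,Y_j)/2}\le\|T_\theta\|^{|A|+|B|}.$$

*Proof.* View $A\cup B$ as a bipartite graph between the positions of $X$ and those of $Y$. It is a union of two matchings. A cycle would give two different increasing bijections between the same two finite sets, which is impossible. The components are therefore paths, and they involve independent letters. A path with $r$ edges contributes $\langle1,U1\rangle$, where $U$ is an alternating product of $r$ factors $T_\theta$ and $T_\theta^*$. This is at most $\|T_\theta\|^r$. ∎

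Say that $B$ *beats* $A$ if $S(B)>S(A)$, or if the scores are equal and the lexicographically least point of $A\triangle B$ lies in $B$. This order is total and translation invariant. It is induced by the map $A\mapsto(S(A),1_A)$ into a lexicographically ordered abelian group, so comparisons can be added.

A *peak* is an alignment that beats every other alignment meeting it. Distinct peaks are disjoint. For $A=\{u_0,\dots,u_k\}$, we call the following intervals of indices *defects*:

- $\{i+1,\dots,j\}$, with $0\le i<j\le k$, is an *inner defect* if $\{u_i,\dots,u_j\}$ is beaten by an alignment that has the same endpoints and meets $A$ nowhere else.
- $\{0,\dots,j\}$, with $0\le j\le k$, is a *left defect* if $\{u_0,\dots,u_j\}$ is beaten by an alignment that ends at $u_j$ and meets $A$ nowhere else.
- $\{i+1,\dots,k+1\}$, with $0\le i\le k$, is a *right defect* if $\{u_i,\dots,u_k\}$ is beaten by an alignment that starts at $u_i$ and meets $A$ nowhere else.

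Whether an interval is a defect depends only on the $\omega_r$ with $r$ in that interval, since the scores of common points cancel.

**An alignment is a peak if and only if it has no defect.** Indeed, a defect yields a better alignment by substitution. Conversely, cut a better alignment and $A$ at their common points. By additivity, one of its pieces beats the corresponding piece of $A$. In the same way, $A$ is the best alignment between its endpoints if and only if it has no inner defect.

**Proposition 2. Mass of a defect.** *Let $\theta\in\Theta$, and consider an interval containing $k$ steps, not counting the past or the future. Let $P_k$ be the mass, over the variables in that interval, of the event that it is a defect. Then*

$$P_k\bar Z^k\le h^2\rho^{2k}\quad\text{(inner)},\qquad P_k\bar Z^k\le\frac{\rho^k}{1-\rho}\quad\text{(left or right)}.$$

*Proof.* Let $A$ be the piece in question and let $B$ be a competitor with $k'$ steps. We use the soft comparison

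$$1\{B\text{ beats }A\}\le e^{\theta(S(B)-S(A))/2}$$

and sum over $A$ and $B$. A common endpoint contributes a factor $\varphi(\theta)\le1$ or $1$. Proposition 1 applies to the remaining points.

Put $\rho_1=\sigma(1+G)^2$. For a left or right defect, each step of $A$ or $B$ contributes at most $\rho_1$ after its slots are summed. Hence $P_k\le\rho_1^k\sum_{k'\ge0}\rho_1^{k'}$, which gives the second bound.

For an inner defect, let $A$ and $B$ skip $a$ and $a'$ letters in total. Their endpoints agree, so $2k+a=2k'+a'$. The pair contributes at most

$$\sigma^{k+k'-2}\prod e^{-\theta g(j)/2}\le\sigma^{2k-2+a}\prod\gamma(j),$$

where the products run over the contents $j$ of all slots of $A$ and $B$.

Two slots must be nonzero, and we mark them. If $k,k'\ge2$, the first steps end at different points, so one of their four slots is nonzero. The same holds for the last steps, which begin at different points. If $k=1$ or $k'=1$, both slots of that single step are nonzero.

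Fix $A$. Pad the slot list of $B$ to exactly $k+\lfloor a/2\rfloor$ steps by inserting gapless steps just before its last step. The padded list determines $a'$, hence $k'$, hence $B$. Summing over padded lists gives a factor $G$ for each marked slot of $B$, and at most $(1+G)^{2k+a}$ for the others together.

Now distribute the factor $(\sigma(1+G))^a\le\rho^a$ over the slots of $A$. Each marked slot of $A$ sums to at most $\rho G$, and each other slot to at most $1+G$. The choices of marks have total weight at most $(2G+2\rho G)^2+G^2=\sigma^2h^2$. Thus

$$P_k\le\sigma^{2k-2}(1+G)^{4k}\sigma^2h^2=h^2\rho_1^{2k},$$

which gives the first bound. ∎

### 2.3 Proving the exponential tail

A *junction* is a pair of consecutive indices. A defect *covers* a junction if it contains both indices. For an interval of indices $\mathcal B$, called a *block*, define

$$J(\mathcal B)=\sum_{\mathcal F}(-1)^{|\mathcal F|},$$

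where $\mathcal F$ ranges over the families of defects inside $\mathcal B$ that cover all its junctions. This depends only on the variables in $\mathcal B$. Inclusion–exclusion, with families grouped by the junctions they leave uncovered, gives

$$1\{\text{no defect}\}=\sum_{\text{partitions into blocks}}\ \prod_{\mathcal B}J(\mathcal B). \tag{4}$$

The same identity holds within any interval of indices. There are four types of block, according to whether the block contains the past, the future, both or neither. We call the last type *inner*. A single gapless step is never a defect, so it has $J=1$.

**Proposition 3. Convergence of the expansion.** *There is $\theta_1>\theta^*$ such that, for $\theta\in[\theta_0,\theta_1]$, we have $\|T_\theta\|<\sigma$ and the sum of $\int|J|\,dw_\theta$ over all types and lengths of block is finite. Moreover, for $\theta\in\Theta$,*

$$\sum\int|J|\,|S|\,dw_\theta\le\eta, \tag{5}$$

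*where $S$ is the total score of the block, and we sum and integrate over all inner blocks other than single gapless steps.*

*Proof.* We first show that $|J|\le1$. More generally, for any finite family of possibly empty subintervals of $\{1,\dots,p\}$, the signed count of covering subfamilies is $0$ or $\pm1$. We argue by induction on the size of the family.

If one member is contained in another, the subfamilies containing the larger one cancel when the smaller one is toggled. We can then delete the larger one. Suppose instead that no member contains another. If $p=0$, the count is $0$ or $1$. If $p\ge1$, at most one member contains $1$. If there is none, the count is $0$. Otherwise that member is compulsory, and we remove it together with its points.

Next let $\theta\in\Theta$, and take an inner block with $\ell\ge2$ steps and $J\ne0$. Choose a minimal cover of its junctions by defects, and let $k_1,\dots,k_r$ be their lengths from left to right. By minimality, the odd-numbered defects are pairwise disjoint, and so are the even-numbered ones. In particular $\ell\le\sum k_p\le2\ell$.

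Under the Gibbs policy, disjoint intervals are independent. The probability that all $r$ specified intervals are defects is at most the geometric mean of the probabilities for the odd and even families. Its mass is therefore at most

$$Z^\ell\prod_p\big(P_{k_p}Z^{-k_p}\big)^{1/2}\le\prod_p\big(P_{k_p}\bar Z^{k_p}\big)^{1/2}\le\prod_ph\rho^{k_p}. \tag{6}$$

Write $\ell=1+d_1+\dots+d_r$, where $d_1=k_1-1$ and, for $p\ge2$, $d_p\in[1,k_p-1]$ is the advance of the right endpoint. These data determine the intervals. Summed over the data, the first factor in (6) gives $(1-\rho)v$ and each later factor gives $v$. Under these weights, each $d_p$ is geometric with mean $1/(1-\rho)$. So the sum of $\ell$ times (6), over all covers with $r$ members, is

$$(1-\rho)v^r\Big(1+\frac r{1-\rho}\Big)\le(r+1)v^r.$$

For $r=1$ we use the better bound $\sum_\ell\ell P_\ell\le h^2\rho^2/(1-\rho^2)^2$. Single steps with a gap have mass $Z-\varphi\le\bar Z-1$. Consequently, over the blocks in (5), the sum of $\int\ell|J|\,dw_\theta$ is at most the square bracket in the definition of $\eta$.

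A gapless block has $|S|\le b\ell$. Every block has $S\le b\ell$, and hence $|S|\le b\ell+\theta^{-1}e^{-\theta S/2}$. Since $\varphi(\theta/2)=\langle1,T_\theta1\rangle\le\sigma$, the blocks with $\ell$ steps and at least one gap have $w_{\theta/2}$-mass at most $2\ell G\rho^\ell$. Summing over $\ell$ proves (5).

If a block with at least two indices contains the past or the future, a minimal cover has a left defect as its first member or a right defect as its last. By Proposition 2, the corresponding factor in (6) becomes $O(\rho^{k/2})$. This is summable even after multiplication by the $O(k)$ choices of position. The other members still contribute $v<1$ each, so the total mass is finite.

Finally, take $\theta_1>\theta^*$ close enough to $\theta^*$ that $\|T_\theta\|<\sigma$ up to $\theta_1$. On $[\theta^*,\theta_1]$ the same estimates apply, with $\bar Z$ and the bounds on $P_k$ multiplied by $\varphi(\theta_1)$. This factor tends to $1$ as $\theta_1\downarrow\theta^*$, so the strict inequalities $\rho<1$ and $v<1$ preserve convergence. ∎

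Let $I(t)$ be the probability that a peak of score $t$ starts at the origin. Let $S^*(u)$ be the best score of an alignment from the origin to $u$, and put $N(t)=\sum_u\mathbb P(S^*(u)=t)$.

**Proposition 4. Pure exponential tail.** *There are $\lambda\in(\theta_0,\theta^*]$, $\varepsilon>0$, $K_N>0$ and $K_I\ge0$ such that, as $t\to\infty$,*

$$N(t)=K_Ne^{-\lambda t}+O(e^{-(\lambda+\varepsilon)t}),\qquad I(t)=K_Ie^{-\lambda t}+O(e^{-(\lambda+\varepsilon)t}).$$

*Proof.* Sum $\int J\,dw_\theta$ over all lengths of block. Call the result $\varphi+R$ for inner blocks, and $F_L$, $F_R$, $F_0$ for blocks containing only the past, only the future, and both. By Proposition 3, these are Laurent series in $\zeta=e^\theta$, analytic for $e^{\theta_0}<|\zeta|<e^{\theta_1}$. Put $D=1-\varphi-R$.

Let $C(\theta)$ be the total mass of the finite sequences of steps with no inner defect, including the empty sequence. Just to the right of $\theta_0$ we have $C\le\sum_kZ^k<\infty$. There we may split off the first block in (4), or the first and last blocks, and integrate using (3). All products converge absolutely, and we get

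$$CD=1,\qquad \sum_tN(t)e^{\theta t}=\varphi C,\qquad \sum_tI(t)e^{\theta t}=F_0+F_LCF_R. \tag{7}$$

The best alignment to $(k,k)$ scores at least as much as the gapless one. So $C\ge\sum_k\varphi^k$, which diverges at $\theta^*$. The outer radius of convergence of $C$ is therefore $e^\lambda$ for some $\lambda\in(\theta_0,\theta^*]$. The coefficients of $C$ are nonnegative, so $e^\lambda$ is a singular point by Pringsheim's theorem. Since $CD=1$, it follows that $D(\lambda)=0$, and that $D$ has no zero with $\theta_0<\operatorname{Re}\theta<\lambda$.

For integer $S$ we have $|e^{i\xi S}-1|\le|S||e^{i\xi}-1|$. Hence (5) and (H2) give

$$|D(\lambda+i\xi)|=|D(\lambda+i\xi)-D(\lambda)|\ge(\kappa-\eta)|e^{i\xi}-1|.$$

Thus $\zeta=e^\lambda$ is a simple zero of $D$, and the only zero on its circle. Apply Cauchy's coefficient formula to (7), and move the contour slightly beyond this circle. The single residue gives both expansions. It is nonzero for $N$ because $\varphi(\lambda)>0$. ∎

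### 2.4 Interpretation

The argument so far has three stages:

1. Sum over alignments instead of maximizing. The Gibbs policy then makes the steps independent.
2. Restore the maximum by forbidding defects. Long defects are exponentially rare, because two disjoint alignments seldom score well on the same letters.
3. Resum the defects. They change the soft equation $Z=1$ into $\varphi+R=1$, which moves the root but keeps it simple.

Simplicity of the root is what excludes a power of $t$ in front of $e^{-\lambda t}$. A large deviation estimate alone would not exclude it.

## 3 Poisson approximation and admissible penalties

Two peaks may use the same part of one sequence and distant parts of the other. We need one more hypothesis to control such pairs.

**(H3)** There are $\alpha>3\theta^*/4$, $\beta>0$ and real functions $\tau_X,\tau_Y$ of a pair of letters such that, for $V\in\{X,Y\}$,

$$(1+G)^2\,\mathbb Ee^{\theta^*s+\beta\tau_V}<1,\qquad (1+G)^2\,\big\|\mathbb E[e^{\alpha s-\tau_V}\mid V_0]\big\|_2<1.$$

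We use the following form of the Chen–Stein bound (Arratia, Goldstein and Gordon, 1989, Theorem 1). Let $W=\sum_u\chi_u$ be a finite sum of indicators. Suppose each $\chi_u$ is independent of the family of indicators outside a neighbourhood $\mathcal N_u\ni u$. Then

$$|\mathbb P(W=0)-e^{-\mathbb EW}|\le\sum_u\sum_{u'\in\mathcal N_u}\mathbb E\chi_u\,\mathbb E\chi_{u'}+\sum_u\sum_{u'\in\mathcal N_u\setminus\{u\}}\mathbb E\chi_u\chi_{u'}. \tag{8}$$

**Proposition 5. Gumbel law.** *Under (H1)–(H3), the law (1) holds, with the $\lambda$ of Proposition 4 and $K=K_I/(1-e^{-\lambda})>0$.*

*Proof.* By monotonicity in $t$, it suffices to let $mne^{-\lambda t}$ range over a compact subset of $(0,\infty)$. Then $m$ and $n$ are both $e^{(\lambda/2+o(1))t}$. The positive constants $c$ and $\varepsilon$ may decrease from line to line.

Put $L=t^2$. Call an alignment *high* if its score is at least $t$. Call it *short* if it fits in a square of $L\times L$ lattice points, and *long* otherwise. Call it *typical* if the sums $\tau_X(A)$ and $\tau_Y(A)$ over its matched pairs are both at most $0$.

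*Discarding exceptional alignments.* The inequality $Z(\theta_0)<1$ persists if each letter of a step receives an extra weight $e^c$, for small $c$. By Markov's inequality and translation invariance, the expected number of long high alignments through a given point is therefore $O(e^{-cL})$.

The first inequality of (H3) persists when $\theta^*$ is replaced by a slightly larger $\theta_2$. The expected number of atypical high alignments starting at a given point is then at most

$$e^{-\theta_2t}\sum_V\sum_A\mathbb Ee^{\theta_2S(A)+\beta\tau_V(A)}=O(e^{-\theta_2t}).$$

By the estimate for $N$, the probability that any high alignment starts at a given point is $O(e^{-\lambda t})$. A short alignment crossing the boundary of the box has $O((m+n)L)$ possible starting points. Hence, outside an event of probability $O(e^{-\varepsilon t})$, every high alignment meeting the box is short, typical and contained in the box.

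*Counting peaks.* Let $\chi_u$ indicate that a short, typical, high alignment starts at $u$ and beats every other short alignment meeting it. Let $W$ be the sum of the $\chi_u$ over the box. Outside the exceptional event, $M_{m,n}\ge t$ if and only if $W\ge1$. For the forward implication, take the best alignment in the box. The preceding estimates and Proposition 4 also give

$$\mathbb E\chi_u=Ke^{-\lambda t}+O(e^{-(\lambda+\varepsilon)t}).$$

The indicator $\chi_u$ depends only on letters within $2L$ of the coordinates of $u$. Let $\mathcal N_u$ consist of the points within $4L$ of $u$ in at least one coordinate. The first sum in (8) is $O(mn(m+n)Le^{-2\lambda t})=O(e^{-\varepsilon t})$.

*Pairs close in both coordinates.* Alignments counted by different $\chi_u$ are disjoint. Summing over disjoint $A$ and $B$ starting at $u$ and $u'$, Proposition 1 gives

$$\mathbb E\chi_u\chi_{u'}\le e^{-\theta_1t}\sum_{A,B}\mathbb Ee^{\theta_1(S(A)+S(B))/2}\le\frac{e^{-\theta_1t}}{(1-\rho)^2}.$$

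There are $O(mnL^2)$ such pairs, and $\theta_1>\lambda$. They contribute $O(e^{-\varepsilon t})$.

*Pairs close in one coordinate.* Suppose only the $X$-coordinates are close. Short alignments $A$ and $B$ starting at $u$ and $u'$ then use different letters of $Y$, and they use each letter of $X$ at most twice. Put $\psi=\mathbb E[e^{\alpha s-\tau_X}\mid X_0]$. After conditioning on $X$, a letter used once contributes $\mathbb E\psi\le\|\psi\|_2$, and a letter used twice contributes $\|\psi\|_2^2$. By (H3), the probability that short, typical, high alignments start at both points is at most

$$e^{-2\alpha t}\sum_{A,B\text{ short}}\mathbb Ee^{\alpha(S(A)+S(B))-\tau_X(A)-\tau_X(B)}=O(e^{-2\alpha t}). \tag{9}$$

The other coordinate is symmetric. There are $e^{(3\lambda/2+o(1))t}$ such pairs, and $2\alpha>3\lambda/2$. So (8) yields

$$\mathbb P(M_{m,n}<t)=\exp(-Kmne^{-\lambda t})+O(e^{-\varepsilon t}). \tag{10}$$

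*Positivity of $K$.* Take $m=n=\lceil e^{\lambda t/2}\rceil$. Let $p$ be the probability that a short, typical, high alignment starts at the origin. A short alignment has at most $L^2$ possible endpoints. Since $K_N>0$, the discarding estimates give

$$cL^{-2}e^{-\lambda t}\le p=O(e^{-\lambda t}).$$

Consider this event at each point of a grid of spacing $5L$ in $[1,n-L]^2$. The sum $q$ of these probabilities satisfies $cL^{-4}\le q=O(L^{-2})$. Two of the events are independent unless their points share a coordinate, in which case (9) applies. Bonferroni's inequality gives

$$\mathbb P(M_{n,n}\ge t)\ge q-q^2-O(e^{-\varepsilon t})\ge ct^{-8}.$$

If $K$ were $0$, this would contradict (10). ∎

It remains to verify the hypotheses.

**Proposition 6. Large fixed penalties.** *Assume (2). For every $\delta\ge1$ there is $\Delta_0$ such that the Gumbel law holds for every fixed $\Delta\ge\Delta_0$.*

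*Proof.* The Hilbert–Schmidt norm of $T_{\theta^*}$ is $\varphi(\theta^*)^{1/2}=1$. If this operator had rank one, $Q$ would be a product measure. Its divergence would then be the sum of the marginal divergences, contradicting (2). Hence $\|T_{\theta^*}\|<1$.

Choose $\theta_0<\theta^*$ so that $\|T_\theta\|<1$ and $\varphi'>0$ on $\Theta$. Choose $\sigma<1$ larger than all these norms and larger than $e^{-\theta_0\delta}$. As $\Delta\to\infty$, we have $G\to0$ and $Z(\theta_0)\to\varphi(\theta_0)<1$. This gives (H1).

The ratio $|\varphi(\theta+i\xi)-\varphi(\theta)|/|e^{i\xi}-1|$ extends continuously to $\Theta\times[-\pi,\pi]$. At $\xi=0$ it equals $\varphi'(\theta)>0$. Elsewhere it is positive because the scores have greatest common divisor $1$. Its minimum does not depend on $\Delta$, while $\eta\to0$. This gives (H2).

For (H3), let $f=\log(dQ_X/d\mu)=\log\mathbb E[e^{\theta^*s}\mid X_0]$, and set

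$$\tau_X=\tfrac12f-(\theta^*-\alpha)s+\varepsilon.$$

Then $\mathbb E[e^{\alpha s-\tau_X}\mid X_0]=e^{f/2-\varepsilon}$, which has norm $e^{-\varepsilon}<1$. The equality case of the Gibbs principle gives $\theta^*\mathbb E_Qs=D_{\rm KL}[Q\|\mu\otimes\nu]$, so

$$\mathbb E_Q\tau_X=\tfrac12D_{\rm KL}[Q_X\|\mu]-\Big(1-\frac\alpha{\theta^*}\Big)D_{\rm KL}[Q\|\mu\otimes\nu]+\varepsilon.$$

By (2), this is negative when $\alpha-3\theta^*/4$ and $\varepsilon$ are small and positive. Therefore $\mathbb Ee^{\theta^*s+\beta\tau_X}=\mathbb E_Qe^{\beta\tau_X}<1$ for small $\beta>0$. Define $\tau_Y$ symmetrically. Then (H3) holds once $G$ is small. ∎

**Proposition 7. Nucleotide BLAST.** *Let $\mu=\nu$ be uniform on four letters, with score $+1$ for a match and $-3$ for a mismatch. For all $\Delta\ge5$ and $\delta\ge2$, the Gumbel law holds, with $1.3737<\lambda<1.3743$.*

*Proof.* The hypotheses only improve as the penalties grow, so take $g(j)=5+2j$. With $\zeta=e^\theta$ we have $\varphi=\zeta/4+3/(4\zeta^3)$, and $3.95<e^{\theta^*}<3.952$. Choose $\theta_0=\log3.95$ and $\sigma=0.6$. Then

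$$Z(\theta_0)<0.99967\cdot(1.00008)^2<1.$$

The kernel of $T_\theta$ is positive and symmetric with constant row sums, so $\|T_\theta\|=\varphi(\theta/2)<0.593$ on $\Theta$. Summing the geometric series for $G$ and substituting gives

$$G<0.0157,\qquad\rho<0.62,\qquad h<0.089,\qquad v<0.24,$$

$$\eta<3\,(0.2514+0.0081+0.0005)+0.099<0.88.$$

In particular (H1) holds. For (H2), we have on $\Theta$

$$|\varphi(\theta+i\xi)-\varphi(\theta)|\ge\Big(\frac\zeta4-\frac9{4\zeta^3}\Big)|e^{i\xi}-1|\ge0.95\,|e^{i\xi}-1|.$$

For (H3), take $\alpha=1.1$, $\beta=1$ and $\tau_X=\tau_Y\equiv-0.1$. The two left-hand sides are at most $1.032\,e^{-0.1}<0.94$ and $1.032\,e^{0.1}\varphi(1.1)<0.89$. The bounds on $\lambda$ follow from $\lambda\in(\theta_0,\theta^*]$. ∎

## 4 Related work

Dembo, Karlin and Zeitouni (1994) proved the ungapped limit law under (2), and Hansen (2006) treated ungapped alignment of Markov chains. Our use of Poisson approximation, and the restriction to typical alignments, follow the first of these papers.

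For fixed gap penalties, Arratia and Waterman (1994) established the transition between logarithmic and linear growth of the score. Zhang (1995) proved a strong law in the logarithmic phase. Grossmann and Yakir (2004) identified the exponential rate of the tail, and Chan (2003) gave upper bounds and importance sampling schemes. These results do not determine the prefactor.

The closest distributional results are those of Neuhauser (1994), with a restricted number of insertions and deletions, and Siegmund and Yakir (2000), whose approximations fix the number of gaps or let the opening penalty grow logarithmically with the threshold. We know of no earlier proof of (1) with fixed finite penalties and an unrestricted number of gaps.

Several ingredients are borrowed. The passage between softmax values and Gibbs policies is classical. We took it from Richemond and Maginnis (2017), who suggest large deviations and changes of drift as further uses. Changes of measure that sum over alignments appear in the papers of Siegmund and Yakir and of Chan, and soft alignment scores were studied by Yu and Hwa (2001). Peaks are a form of the locally optimal alignments of Sellers (1984). Expansion (4) is a version of the cluster method of Goulden and Jackson (1979) and the lace expansion of Brydges and Spencer (1985). What we add is its application to the optimality constraint, together with the estimates that make it converge.

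## 5 Further work

Our proof needs gaps to be rare under the Gibbs policy, although it allows them a positive density. It does not cover the whole logarithmic phase, and we have not verified the criterion for the usual protein scoring schemes. Treating short defects exactly by a transfer matrix, and expanding only in the long ones, might enlarge the range. Non-lattice scores would require a renewal theorem in place of our residue calculation. It would also be interesting to carry the expansion to positive temperature, where Yu and Hwa predict a Gumbel law with the exponent given by the soft equation itself.
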